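# Low-Temperature Mixing of the Auxiliary Gaussian Sampler beyond the Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary Gaussian (AG) sampler for the $q$-state Potts model alternates between drawing a Gaussian variable and redrawing all spins independently. Margossian, Zhong and Mukherjee proved that, with a random relabeling of the colors, it mixes in $O(\log n)$ iterations on the complete graph at every inverse temperature $\beta>q$. They asked for a matching lower bound and for an extension to random regular graphs. We give both. Logarithmic mixing from every initial state holds for all coupling matrices, with entries of either sign, that are close to the complete graph in operator norm. For large $\beta$ the distance may be any constant below $2$, which is optimal for the Ising model. On $d$-regular graphs of large degree with nontrivial eigenvalues $O(\sqrt d)$, including random regular graphs, it holds for $q+\eta\le\beta\le c\sqrt d\log d$. For this class of graphs the order $\sqrt d\log d$ cannot be improved.

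**Keywords:** Potts models, Gibbs sampling, mixing time, random regular graphs, stable manifolds

## 1 Introduction

The Potts model with $q\ge2$ colors, symmetric coupling matrix $A$ and inverse temperature $\beta$ is the distribution

$$\pi(x)\propto\exp\Big(\frac\beta2\sum_{i,j=1}^nA_{ij}1\{x_i=x_j\}\Big),\qquad x\in[q]^n. \tag{1}$$

The case $q=2$ is the Ising model. For a $d$-regular graph we take $A$ to be the adjacency matrix divided by $d$, so each edge has weight $\beta/d$.

The AG sampler of Martens and Sutskever (2010) adds a Gaussian variable given which the spins are independent, and runs the resulting two-block Gibbs sampler. Margossian, Zhong and Mukherjee (2021), hereafter MZM, developed a version for Potts models and bounded its mixing time. Their low-temperature theorem concerns the complete graph. If $\beta>q$ and the colors are randomly permuted at each iteration, then the $\epsilon$-mixing time is at most $C(q,\beta)\log(n+1)\lceil\log\epsilon^{-1}\rceil$. The proof uses the fact that the color proportions form a Markov chain, which is special to the complete graph. MZM leave open a matching lower bound and the extension to other models, in particular random regular graphs.

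Much is now known for other chains. On random regular graphs, Glauber dynamics equilibrates quickly within a phase if one color starts with a macroscopic lead (Gheissari et al., 2025; Li and Sly, 2026; Paliy and Sohn, 2026; Galanis and Štefankovič, 2026). The random-cluster dynamics, which is specific to ferromagnets, mixes quickly on these graphs at low temperature from every start (Blanca et al., 2026; Li, 2026). Bandeira et al. (2026) bound the spectral gap of symmetrized Glauber dynamics for mean-field models and some rank-one perturbations of Ising models. Chains of AG type, under the name restricted Gaussian dynamics, are used to study recovery in spiked models by Liu et al. (2024) and Rajaraman and Wu (2025). None of these works gives a logarithmic worst-case bound for the AG sampler at low temperature.

Our first contribution extends the theorem of MZM to an operator-norm neighborhood of the complete graph whose radius does not shrink with $n$ or $\beta$. We also improve the bound to $C\log(n/\epsilon)$ and prove a lower bound that matches it in $n$ for fixed $\beta$.

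Our second contribution concerns regular graphs, where we allow the perturbation to have norm up to $c\log\beta$. The spectral condition for fast mixing (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022) can then fail by an arbitrarily large factor, even after the top eigenvalue is removed. The main difficulty is to show that ties between colors break quickly without any mixing estimate in the remaining directions. We do this by constructing a stable manifold for the conditional mean of the chain.

Finally, we give examples showing that the ranges in both results are sharp.

## 2 The Auxiliary Gaussian Sampler

We encode $x\in[q]^n$ by the matrix $Y\in\mathbb R^{n\times q}$ whose $i$th row is the basis vector $e_{x_i}$. Rows are treated as vectors in $\mathbb R^q$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, $\|\cdot\|$ for the operator norm, and a prime for the transpose. The softmax map is $\phi(v)_\ell=e^{v_\ell}/\sum_ke^{v_k}$.

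Let $B$ be a positive semidefinite $n\times n$ matrix and let $\pi(Y)\propto\exp(\langle Y,BY\rangle/2)$. The choice $B=\beta(A+\lambda I)$, with $\lambda\ge-\lambda_{\min}(A)$, gives (1). Put $S=B^{1/2}$. For $z\in\mathbb R^{n\times q}$, let $Q_z$ be the product measure under which site $i$ has color distribution $p_i(z)=\phi((Sz)_i)$. The sampler iterates

$$z_t=SY_t+G_t,\qquad Y_{t+1}\sim Q_{z_t}, \tag{2}$$

where the matrices $G_t$ have independent standard Gaussian entries. This is the Gibbs sampler for the joint density proportional to $\exp(-|z|^2/2+\langle Sz,Y\rangle)$.

For invertible $B$, the auxiliary variable of MZM is $S^{-1}z_t$. For singular $B$, (2) is their low-rank sampler with all nonzero eigenvalues kept. As in their low-temperature theorem, the *modified AG sampler* applies a uniformly random permutation of the colors after each iteration.

## 3 Theoretical Analysis of Mixing Time

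Let $P_x^t$ be the law of the modified AG sampler after $t$ iterations from $x$, and let

$$t_{\rm mix}(\epsilon)=\min\{t:\max_x\|P_x^t-\pi\|_{\rm TV}\le\epsilon\}.$$

Put $\Pi=\mathbf 1\mathbf 1'/n$. The complete graph corresponds to $B=\beta\Pi$. The results of this section are proved in Sections 4 and 5.

**Theorem 1.** *Fix $q\ge2$ and $\eta\in(0,1)$. There are $\delta,\beta_0,C>0$, depending only on $q,\eta$, with the following property. Let $B\succeq0$ and $\beta\le n$, and assume one of:*

*(a) $\beta\ge q+\eta$ and $\|B-\beta\Pi\|\le\delta$;*

*(b) $\beta\ge\beta_0$ and $\|B-\beta\Pi\|\le2-\eta$.*

*Then*

$$t_{\rm mix}(\epsilon)\le C\log(n/\epsilon)\quad\text{for all }\epsilon\in(0,1),\qquad t_{\rm mix}(1/4)\ge\frac{\log n}{C\log\beta}. \tag{3}$$

**Remark 2.** No assumption is made on the signs, row sums or sparsity of $B$.

- For $B=\beta\Pi$ we obtain the theorem of MZM and a matching lower bound. Letting $\epsilon\to0$ in (3) also gives a spectral gap of constant order, where their bound gives order $1/\log n$.
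- For Erdős–Rényi graphs of average degree much larger than $\log n$, we have $\|A-\Pi\|\to0$ in probability (Benaych-Georges et al., 2020). So (a) covers every fixed $\beta>q$.
- Let $B=\beta\Pi+\vartheta(W+\lambda I)$, where $W$ is a Sherrington–Kirkpatrick matrix with entries of variance $1/n$ and $\lambda$ is slightly above $2$. With high probability, (b) applies for every $\vartheta\in(0,1/2)$ once $\beta$ is large.

On graphs the perturbation can be much larger.

**Theorem 3.** *Fix $q\ge2$. There are $c,C>0$, depending only on $q$, with the following property. Let $A$ be the normalized adjacency matrix of a $d$-regular graph, $d\ge3$, and let $B=\beta(A+\lambda I)\succeq0$. If $C\log d\le\beta\le n$ and $\|B-\beta\Pi\|\le c\log\beta$, then (3) holds.*

**Corollary 4.** *Fix $q\ge2$, $\eta\in(0,1)$ and $C_\star\ge1$. There are $c,C,d_0>0$, depending only on these parameters, with the following property. Take a $d$-regular graph with $d\ge d_0$ and let $B=\beta(A+\lambda I)$. Suppose that $\lambda\le C_\star/\sqrt d$ and that the spectrum of $A$ on $\mathbf 1^\perp$ lies in $[-\lambda,C_\star/\sqrt d]$. Then (3) holds whenever*

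$$q+\eta\le\beta\le c\sqrt d\log d.$$

For fixed $d\ge3$, the nontrivial adjacency eigenvalues of a random $d$-regular graph are at most $2\sqrt{d-1}+o(1)$ in absolute value with high probability (Friedman, 2008; Bordenave, 2020). The corollary therefore applies to random regular graphs with $\lambda=2/\sqrt d$.

The constant $2$ in Theorem 1 and the order $\sqrt d\log d$ in Corollary 4 are best possible.

**Theorem 5.** *(a) Let $q=2$, $\beta>2$ and $\gamma>2$. For all large $n$ there is $B\succeq0$ with $\|B-\beta\Pi\|\le\gamma$ and $t_{\rm mix}(1/4)\ge e^{\Omega(n)}$.*

*(b) For each $q\ge2$ there are $C,d_0$ with the following property. Fix $d\ge d_0$ and $\beta\ge C\sqrt d\log d$. For all large $n$ divisible by $4$, some $d$-regular graph satisfies the spectral hypothesis of Corollary 4, with $C_\star=101$ and $\lambda=3/\sqrt d$, and has $t_{\rm mix}(1/4)\ge e^{\Omega(n)}$.*

## 4 Proofs of Theorems 1 and 3

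The argument has three steps. Section 4.2 gives a criterion for leaving an unstable region in logarithmic time. Section 4.3 applies it to regions where several colors are tied, and shows that one color soon dominates. Section 4.4 shows that the chain then forgets its starting point. The steps are combined in Section 4.5.

Until then we study the chain (2), without permutations. Throughout, $q<\beta\le n$, and $\gamma\le\beta/2$ denotes an upper bound for $\|B-\beta\Pi\|$.

### 4.1 Notations and preliminary lemmas

The sequence $(z_t)$ is a Markov chain. A step from $z$ draws $Y\sim Q_z$ and sets $z^+=SY+G$. We write $\mathbb E_z$ and $\operatorname{Var}_z$ for the mean and variance over this step. A bar denotes an average over sites.

For a probability vector $p$, let $D(p)=\operatorname{diag}(p)-pp'$. Then $s'D(p)s$ is the variance of $s$ under $p$, and $0\preceq D(p)\preceq I/2$. Put $D_i=D(p_i(z))$, and let

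$$\Psi(z)=\sum_i\log\sum_\ell e^{(Sz)_{i\ell}},\qquad H(z)=\nabla^2\Psi(z).$$

Then

$$\langle\zeta,H(z)\zeta\rangle=\operatorname{Var}_z\langle\zeta,SY\rangle=\sum_i(S\zeta)_i'D_i(S\zeta)_i\le\beta|\zeta|^2. \tag{4}$$

**Definition 6.** Let $s(z)=z'\mathbf 1/\sqrt n$ and $\alpha(z)=s(z)/\sqrt{\beta n}$, both in $\mathbb R^q$. Note that $|s(z)|=|\Pi z|$. Let

$$\mathcal Z=\{z:|z-\Pi z|\le(\sqrt\gamma+2\sqrt q)\sqrt n\},\qquad\omega=4\gamma+2\sqrt{q\gamma}.$$

We call $z$ *admissible* if $z\in\mathcal Z$ and $|\alpha(z)|\le3$.

The vector $\alpha(z)$ plays the role of the color proportions. The next four lemmas are proved in Appendix A.

**Lemma 7.** *(a) If $z$ is admissible, then $(Sz)_i=\beta\alpha(z)+h_i$ with $n^{-1}\sum_i|h_i|^2\le\omega^2$.*

*(b) For positive semidefinite $q\times q$ matrices $F_1,\dots,F_n$ and every $\zeta$,*

$$\Big|\Big(\sum_i(S\zeta)_i'F_i(S\zeta)_i\Big)^{1/2}-\big(\beta\,s(\zeta)'\bar Fs(\zeta)\big)^{1/2}\Big|\le\big(\gamma\max_i\|F_i\|\big)^{1/2}|\zeta|.$$

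**Lemma 8.** *Fix $\xi\in(0,1/4]$. Call a step from $z$* good *if*

$$z^+\in\mathcal Z,\qquad|\bar Y-\bar p(z)|\le\xi,\qquad|\alpha(z^+)-\bar p(z)|\le\tau:=\gamma/\beta+2\xi.$$

*From every $z$, the step is good with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $q,\xi$.*

A good step ends at an admissible point with $|\alpha|\le2$.

The following lemma bounds the effect of one step on Lipschitz functions. Define

$$F_i=\frac12\sum_\ell p_{i\ell}(z)(e_\ell-Y_i)(e_\ell-Y_i)'.$$

Under $Q_z$ these matrices are independent, with $0\preceq F_i\preceq I$ and $\mathbb E_zF_i=D_i$. For a subspace $\mathcal W\subseteq\mathbb R^{n\times q}$, put

$$\mathcal V_{\mathcal W}(z)=e^{2(\gamma+\beta/n)}\,\mathbb E_z\sup_{\zeta\in\mathcal W,\,|\zeta|=1}\sum_i(S\zeta)_i'F_i(S\zeta)_i,\qquad\mathcal A=1+e^{2\gamma+2}\|B\|.$$

Thus $\mathcal V_{\mathcal W}(z)\le\mathcal A-1$.

**Lemma 9.** *Let $f:\mathcal W\to\mathbb R$ be $1$-Lipschitz, and let $w^+$ be the orthogonal projection of $z^+$ on $\mathcal W$. Then $\operatorname{Var}_zf(w^+)\le\mathcal A$. The derivative in $z$ along any direction $\zeta\in\mathbb R^{n\times q}$ satisfies*

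$$|\partial_\zeta\mathbb E_zf(w^+)|\le\sqrt{\mathcal V_{\mathcal W}(z)\langle\zeta,H(z)\zeta\rangle}.$$

The last lemma is a version, on a convex set, of the entropy contraction known under the spectral condition (Chen and Eldan, 2022). Its proof borrows the idea of a partial transport step from Ascolani et al. (2024). Write $\nu Q=\int Q_z\,\nu(dz)$.

**Lemma 10.** *Let $O$ be compact and convex with nonempty interior, and suppose $\|H\|\le\kappa<1$ on $O$. Let $\nu_*$ have density proportional to $e^{-|z|^2/2+\Psi(z)}1_O(z)$. For all $z,\tilde z\in O$ and every law $\nu$ on $O$,*

$$\mathrm{KL}(Q_z|Q_{\tilde z})\le\frac\kappa2|z-\tilde z|^2,\qquad\mathrm{KL}(\nu Q|\nu_*Q)\le\kappa\,\mathrm{KL}(\nu|\nu_*).$$

### 4.2 Escape from an unstable region

Logarithmic exit times near hyperbolic fixed points are classical in fixed dimension (Kifer, 1981). We need an estimate that is uniform in the dimension and does not refer to a fixed point. We obtain it by applying Hadamard's graph transform (see Katok and Hasselblatt, 1995) to conditional expectations.

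**Proposition 11.** *Let $\mathbb R^{n\times q}=\mathcal U\oplus\mathcal W$ be an orthogonal decomposition with $1\le\dim\mathcal U\le q$. Let $K=K_{\mathcal U}+K_{\mathcal W}$, where $K_{\mathcal U}\subset\mathcal U$ and $K_{\mathcal W}\subset\mathcal W$ are nonempty, compact and convex. Let $L\in(0,1]$ and $\Lambda\ge\Lambda_0>1$, with $\mathcal A\le C_0\Lambda^2$. Define*

$$\Xi_z(a,b)=\langle a,H(z)(a+b)\rangle-L\sqrt{\mathcal V_{\mathcal W}(z)\langle a+b,H(z)(a+b)\rangle}.$$

*Suppose that for all $z\in K$, all unit $a\in\mathcal U$ and all $b\in\mathcal W$ with $|b|\le1/L$,*

$$\Xi_z(a,b)>0\qquad\text{and}\qquad\Xi_z(a,0)\ge\Lambda. \tag{5}$$

*Then there is $c=c(q,\Lambda_0,C_0)>0$ such that, from any start,*

$$\mathbb P(z_0,\dots,z_T\in K)\le(1+\operatorname{diam}K_{\mathcal U})\,e^{-cT}.$$

**Proof.** Write $z=u+w$ with $u\in\mathcal U$ and $w\in\mathcal W$.

**Step 1.** Let $\Gamma:\mathcal W\to K_{\mathcal U}$ be $L$-Lipschitz. We construct another $L$-Lipschitz map $\Gamma^-:\mathcal W\to K_{\mathcal U}$ such that

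$$\big|\mathbb E_z[u^+-\Gamma(w^+)]\big|\ge\Lambda\,|u-\Gamma^-(w)|\qquad(z\in K). \tag{6}$$

The map $\Theta(z)=\mathbb E_z[u^+-\Gamma(w^+)]$ is smooth. We have $\mathbb E_zz^+=\nabla\Psi(z)$, and $\langle a,\Gamma\rangle$ is $L$-Lipschitz for unit $a\in\mathcal U$. So Lemma 9 gives

$$\langle a,\partial_{a+b}\Theta(z)\rangle\ge\Xi_z(a,b). \tag{7}$$

Fix $w\in K_{\mathcal W}$. By Brouwer's theorem, the map sending $u\in K_{\mathcal U}$ to the point of $K_{\mathcal U}$ nearest to $u-\Theta(u+w)$ has a fixed point $u_*$. It satisfies

$$\langle\Theta(u_*+w),u-u_*\rangle\ge0\qquad(u\in K_{\mathcal U}). \tag{8}$$

Set $\Gamma^-(w)=u_*$. Integrating (7) with $b=0$ from $u_*+w$ to $u+w$, and adding (8), gives

$$\langle\Theta(u+w),u-u_*\rangle\ge\Lambda|u-u_*|^2.$$

This implies (6).

To check the Lipschitz constant, let $u_j=\Gamma^-(w_j)$ for $w_1,w_2\in K_{\mathcal W}$. Two applications of (8) give

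$$\langle\Theta(u_1+w_1)-\Theta(u_2+w_2),u_1-u_2\rangle\le0.$$

Suppose $|u_1-u_2|>L|w_1-w_2|$. Take $a=(u_1-u_2)/|u_1-u_2|$ and $b=(w_1-w_2)/|u_1-u_2|$, so that $|b|<1/L$. Integrating (7) along the segment and using (5) shows that the same inner product is positive, a contradiction. Hence $\Gamma^-$ is $L$-Lipschitz on $K_{\mathcal W}$. We extend it to $\mathcal W$ by composing with the nearest-point projection onto $K_{\mathcal W}$.

**Step 2.** Let $\Gamma_T$ be a constant map into $K_{\mathcal U}$, and let $\Gamma_t=\Gamma_{t+1}^-$ for $t<T$. Put $\Delta_t=u_t-\Gamma_t(w_t)$. Conditionally on $z_t\in K$, three facts hold:

- $|\mathbb E\Delta_{t+1}|\ge\Lambda|\Delta_t|$, by (6).
- $\mathbb E|\Delta_{t+1}-\mathbb E\Delta_{t+1}|^2\le2q\mathcal A\le2qC_0\Lambda^2$. Indeed, each coordinate is a $\sqrt2$-Lipschitz function of $z_{t+1}$, and Lemma 9 applies on the whole space.
- Given also $Y_{t+1}$ and $w_{t+1}$, the vector $\Delta_{t+1}$ is Gaussian on $\mathcal U$ with identity covariance.

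Let $V(\Delta)=\min\{1,r_0/|\Delta|\}$, with $r_0\ge1$ to be chosen, and let $\Lambda_1=\sqrt{\Lambda_0}$. Suppose first that $|\Delta_t|=r>r_0$. Since $\Lambda-\Lambda_1\ge(1-1/\Lambda_1)\Lambda$, Chebyshev's inequality gives $\mathbb P(|\Delta_{t+1}|<\Lambda_1r)\le C_1/r^2$, with $C_1=C_1(q,\Lambda_0,C_0)$. Therefore

$$\mathbb EV(\Delta_{t+1})\le\frac{r_0}{\Lambda_1r}+\frac{C_1}{r^2}\le\Big(\frac1{\Lambda_1}+\frac{C_1}{r_0^2}\Big)V(\Delta_t).$$

Fix $r_0$ so that the factor in parentheses is less than $1$. If instead $|\Delta_t|\le r_0$, then $V(\Delta_t)=1$, and the third fact gives

$$\mathbb EV(\Delta_{t+1})\le1-\tfrac12\mathbb P(|N(0,1)|\ge2r_0).$$

In both cases $\mathbb EV(\Delta_{t+1})\le e^{-c}V(\Delta_t)$. By iteration, $\mathbb E[V(\Delta_T)1\{z_0,\dots,z_T\in K\}]\le e^{-cT}$. On this event $V(\Delta_T)\ge1/(1+\operatorname{diam}K_{\mathcal U})$, which proves the claim. ∎

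### 4.3 Convergence to an ordered phase

We treat two regimes, one for moderate and one for large $\beta$.

- **(M)** $\beta>q$ is fixed and $\gamma\le\delta(q,\beta)$. Constants may depend on $q,\beta$.
- **(L)** $1\le\gamma\le c_0\log\beta$ and $\beta\ge\beta_1$. Constants, including $c_0$ and $\beta_1$, depend only on $q$.

Here $\delta(q,\beta)$ and $c_0$ are sufficiently small, $\beta_1$ is sufficiently large, and $n$ exceeds a large constant. The positive constants $C,c$ may vary between occurrences.

As in MZM, we follow the differences between the leading color and the others.

**Definition 12.** The *lag* of color $\ell$ is $x_\ell(z)=\max_k\alpha_k(z)-\alpha_\ell(z)$. For nonempty $J\subseteq[q]$, let $U_J\subset\mathbb R^q$ consist of the vectors supported on $J$ with sum zero. Its orthogonal complement $W_J$ consists of the vectors $s$ that are constant on $J$, and we write $s_J$ for this constant. Put $\mathcal U=\{\mathbf 1s':s\in U_J\}$ and $\mathcal W=\mathcal U^\perp$. Given $0<\rho<g\le q^{-1/2}$, let $K_J=K_{\mathcal U}+K_{\mathcal W}$, where

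$$K_{\mathcal U}=\{u\in\mathcal U:\max_\ell|\alpha_\ell(u)|\le\rho\},$$

$$K_{\mathcal W}=\{w\in\mathcal W\cap\mathcal Z:|\alpha(w)|\le2,\ \alpha_\ell(w)\le\alpha_J(w)-g\text{ for all }\ell\notin J\}.$$

Thus on $K_J$ the colors in $J$ are nearly tied, and all others lag by at least $g$. Every point of $K_J$ is admissible, and $\operatorname{diam}K_{\mathcal U}\le2\sqrt{\beta n}\le2n$.

**Lemma 13.** *In each regime one can choose $\rho$, constants $g,\xi,m$, and sets $O_1,\dots,O_q$ with the properties below. The sets are compact and convex, have nonempty interior, consist of admissible points, and are permuted by permutations of the colors.*

*(a) Let $z$ be admissible with $x_\ell(z)>\rho$. Along any run of good steps from $z$, the lag $x_\ell$ stays above $\rho$, and it is at least $2g$ from the $m$th step on.*

*(b) If $|J|\ge2$, then $K_J$ satisfies the hypotheses of Proposition 11, with $\Lambda_0,C_0$ constants.*

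*(c) A good step from $O_\ell$ ends in $O_\ell$, and so does any run of $m$ good steps from $K_{\{\ell\}}$. On $O_\ell$ all other colors have lag at least $c$.*

*(d) In (M), $\|H\|\le1-c$ on $O_\ell$. In (L), $\xi\le1/512$, and on $O_\ell$*

$$\|H\|^{1/2}\le\sqrt{\gamma/2}+C\gamma/\sqrt\beta,\qquad1-\bar p_\ell\le C\gamma^2/\beta^2.$$

**Proof in regime (L).** Here $4\le\omega\le C\gamma$. Take

$$\rho=\frac{9\sqrt q\,\omega}\beta,\qquad g=\frac1{4q},\qquad\xi=\frac1{512q},\qquad m=1,\qquad O_\ell=K_{\{\ell\}}.$$

For large $\beta_1$ we have $\rho<g$ and $\tau\le1/(8q)$.

Let $z$ be admissible and $y=\beta x_\ell>0$. By Lemma 7(a), at most a fraction $16\omega^2/y^2$ of the sites have $|h_i|>y/4$. At the other sites $p_{i\ell}\le e^{-y/2}\le8/y^2$. Hence

$$\bar p_\ell\le17\omega^2/(\beta x_\ell)^2. \tag{9}$$

If $x_\ell>\rho$, this is at most $1/(4q)$. After a good step the lag of $\ell$ is then at least $1/q-1/(4q)-2\tau\ge2g$. This proves (a) and (c).

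Now let $z\in K_J$. By (9), $\sum_{\ell\notin J}\bar p_\ell\le C\gamma^2/\beta^2$. For $s\in W_J$ it follows that

$$s'\bar Ds\le\sum_{\ell\notin J}\bar p_\ell(s_\ell-s_J)^2\le C\gamma^2|s|^2/\beta^2.$$

Lemma 7(b) then gives

$$\langle b,Hb\rangle^{1/2}\le\big(\sqrt{\gamma/2}+C\gamma/\sqrt\beta\big)|b|\qquad(b\in\mathcal W). \tag{10}$$

When $|J|=1$, the subspace $\mathcal W$ is the whole space, and we obtain (d).

For (b), at least $3n/4$ sites have $|h_i|\le2\omega$. At such a site, each $\ell\in J$ has $p_{i\ell}\ge q^{-1}e^{-2\beta\rho-4\omega}$. For $s\in U_J$ we have $s'D_is\ge|s|^2\min_{\ell\in J}p_{i\ell}$, and so $s'\bar Ds\ge e^{-C\gamma}|s|^2$. Choose $c_0$ small and then $\beta_1$ large. By Lemma 7(b) and (10), for unit $a\in\mathcal U$ and $b\in\mathcal W$,

$$\beta^{0.9}\le\langle a,Ha\rangle\le\beta,\qquad\langle b,Hb\rangle\le\beta^{0.1}|b|^2,\qquad\mathcal V_{\mathcal W}\le\mathcal A\le\beta^{1.1}.$$

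Take $L=\beta^{-1/4}$. For $|b|\le1/L$, the Cauchy–Schwarz inequality for $H$ gives $|\langle a,Hb\rangle|\le\beta^{0.8}$ and $\langle a+b,H(a+b)\rangle\le4\beta$. Therefore

$$\Xi_z(a,b)\ge\beta^{0.9}-3\beta^{0.8}\ge\beta^{0.9}/2=:\Lambda.$$

This proves (b), with $\Lambda_0=2$ and $C_0=1$.

**Proof in regime (M).** Let $\Phi(\alpha)=\phi(\beta\alpha)$. By Lemma 7(a), at admissible points $|\bar p-\Phi(\alpha)|\le\omega$ and $\|\bar D-D(\Phi(\alpha))\|\le3\omega$. So a good step from an admissible point satisfies

$$|\alpha^+-\Phi(\alpha)|\le\tau':=\tau+\omega. \tag{11}$$

We choose $g$ first, then $\rho$, and finally $\xi$ and $\delta(q,\beta)$. The last choice makes $\tau'$ as small as needed.

*Part (a).* Since $\beta>q$, there are $c_1>0$ and $g\in(0,q^{-1/2}]$ with

$$(1-e^{-\beta x})/q\ge(1+2c_1)\min\{x,2g\}\qquad(x\ge0).$$

If $k$ is a leading color, then $\Phi_k\ge1/q$ and $\Phi_k-\Phi_\ell=\Phi_k(1-e^{-\beta x_\ell})$. Suppose $2\tau'\le c_1\rho$ and $x_\ell>\rho$. Then (11) gives $x_\ell^+\ge(1+c_1)\min\{x_\ell,2g\}$, and (a) follows for large $m$.

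*Part (b).* Let $z=u+w\in K_J$ and $p=\Phi(\alpha(w))$. Then $p$ has a constant value $p_J\ge1/q$ on $J$, and is at most $e^{-\beta g}p_J$ elsewhere. The matrix $D(p)$ acts on $U_J$ as multiplication by $p_J$. We claim that

$$s'D(p)s\le\kappa\,p_J|s|^2\quad(s\in W_J),\qquad\kappa:=1-(1-e^{-\beta g})/q. \tag{12}$$

It suffices to treat $s$ with sum zero. For such $s$, the Cauchy–Schwarz inequality gives $|J|^2s_J^2\le(q-|J|)\sum_{\ell\notin J}s_\ell^2$, and hence $\sum_{\ell\notin J}s_\ell^2\ge|s|^2/q$. Now (12) follows from $s'D(p)s\le\sum_\ell p_\ell s_\ell^2$.

Let $\theta=\beta p_J\in[\beta/q,\beta]$. Write $o(1)$ for quantities that tend to zero, uniformly on $K_J$, as $\rho,\gamma\to0$ and $n\to\infty$. We have $\|\bar D-D(p)\|=o(1)$, and $\mathbb E_z\|\bar F-\bar D\|\le\sqrt{q/n}$ by independence. Lemma 7(b) and (12) therefore give

$$\langle\zeta,H\zeta\rangle=\beta\,s(\zeta)'D(p)s(\zeta)+o(1)|\zeta|^2,\qquad\mathcal V_{\mathcal W}(z)\le\kappa\theta+o(1).$$

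Fix $L>0$ with $L^2+\kappa^2<1$ and $(1-L)\beta/q>1$. For unit $a\in\mathcal U$ and $b\in\mathcal W$ with $|b|\le1/L$, we obtain

$$\Xi_z(a,b)\ge\theta\big(1-\sqrt{L^2+\kappa^2}\big)-o(1),\qquad\Xi_z(a,0)\ge\theta(1-L)-o(1).$$

So (5) holds with a constant $\Lambda>1$ once $\rho,\gamma$ are small and $n$ is large. Also $\mathcal A\le C$.

*Parts (c) and (d).* We use the following facts about the deterministic map $\Phi$, proved in Sections 6.1 and 6.2 of MZM. For $\beta>q$ it has a fixed point $\alpha^*=(a_*,b_*,\dots,b_*)$ with $a_*>1/q$ and $\beta qa_*b_*<1$. For every $\varepsilon>0$, its iterates converge to $\alpha^*$ uniformly over probability vectors whose first coordinate exceeds all the others by at least $\varepsilon$.

The Jacobian of $\Phi$ is $\beta D(\Phi(\alpha))$. At $\alpha^*$ its eigenvalues lie in $\{0,\beta b_*,\beta qa_*b_*\}$, so its norm is less than $1$. Choose $0<r<(a_*-b_*)/4$ and $\kappa_1<1$ so that the norm is at most $\kappa_1$ when $|\alpha-\alpha^*|\le r$. Set

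$$O_1=\{z\in\mathcal Z:|\alpha(z)-\alpha^*|\le r\},$$

and define the other $O_\ell$ by symmetry. Lemma 7 gives (d) for small $\gamma$. By (11), good steps preserve $O_1$ if $\tau'\le(1-\kappa_1)r$.

For $z\in K_{\{1\}}$, the first coordinate of $\Phi(\alpha(z))$ exceeds the others by at least $(1-e^{-\beta g})/q$. So some constant number $m'$ of iterations of $\Phi$ brings $\alpha(z)$ within $r/2$ of $\alpha^*$. Since $\Phi$ is Lipschitz, (11) shows that $m'$ good steps end in $O_1$ when $\tau'$ is small. Taking $m\ge m'$ proves (c). ∎

Let $O=O_1\cup\dots\cup O_q$.

**Proposition 14.** *In both regimes, from any start and for $1\le T\le n$, we have $\mathbb P(z_T\notin O)\le n^Ce^{-cT}$.*

**Proof.** We may assume $T/q>2m+1$, since otherwise the bound is trivial for large $C$. Outside an event of probability $CTe^{-cn}$, the first $T$ steps are good. Suppose that they are.

By Lemma 13(a), the nonempty sets $J_t=\{\ell:x_\ell(z_t)\le\rho\}$ are nonincreasing for $1\le t\le T$. So one value $J$ is taken at $T/q$ or more consecutive times. At all but the first $m$ of these times, the colors outside $J$ have lag at least $2g$, and hence $z_t\in K_J$.

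If $|J|=1$, Lemma 13(c) gives $z_T\in O$. For $|J|\ge2$ we use Proposition 11, with a union bound over $J$ and the starting time. The probability of such a stay in some $K_J$ is at most $2^qT(1+2n)e^{-c(T/q-m-1)}$. ∎

### 4.4 Mixing within an ordered phase

Let $\mathcal L_z(Y_T)$ be the law of $Y_T$ given $z_0=z$.

**Proposition 15.** *Assume one of the following:*

*(i) regime (M);*

*(ii) regime (L), with $\gamma=2-\eta$ and $\beta\ge\beta_0(q,\eta)$, where constants may also depend on $\eta$;*

*(iii) regime (L), with $B=\beta(A+\lambda I)$ for a $d$-regular graph and $\beta\ge C_2(q)\log d$.*

*If $\beta_0$ and $C_2$ are large enough, then for all $z,\tilde z\in O_1$ and $1\le T\le n$,*

$$\|\mathcal L_z(Y_T)-\mathcal L_{\tilde z}(Y_T)\|_{\rm TV}\le n^Ce^{-cT}.$$

**Proof in cases (i) and (ii).** By Lemma 13(d), $\|H\|\le\kappa$ on $O_1$ for a constant $\kappa<1$. Consider the restricted sampler, in which each Gaussian draw $z^+$ is conditioned to lie in $O_1$. It can be coupled to agree with (2) until (2) leaves $O_1$. By Lemma 13(c), this happens within $T$ steps with probability at most $CTe^{-cn}$.

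Let $\nu_*$ be the measure of Lemma 10 on $O_1$. The restricted Gaussian draw maps $\nu_*Q$ to $\nu_*$. So Lemma 10 and the data processing inequality show that each restricted iteration multiplies the divergence from $\nu_*Q$ by at most $\kappa$. By convexity, the initial divergence satisfies

$$\mathrm{KL}(Q_z|\nu_*Q)\le(\operatorname{diam}O_1)^2\le Cn^2.$$

Pinsker's inequality completes the proof.

**Proof in case (iii).** Now $\|H\|$ may be large on $O_1$. We instead trace minority sites backwards in time, in the manner of Toom (1980). Space-time minority clusters are also used by Gheissari et al. (2025) for Glauber dynamics.

Since $B\succeq0$, both $\lambda$ and the norm of $A$ on $\mathbf 1^\perp$ lie in $[0,\gamma/\beta]$, and we may assume $\gamma/\beta\le1/12$. Let $F$ be a set of at most $n/128$ sites. The number of sites with at least $d/4$ neighbors in $F$ is at most

$$16|A1_F|^2\le16\big(|F|^2/n+|F|/144\big)\le|F|/4. \tag{13}$$

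Draw $Y_1\sim Q_z$ and $\tilde Y_1\sim Q_{\tilde z}$. For $t\ge1$, let $N_t$ be $SG_t$ plus a matrix of independent standard Gumbel variables. At time $t+1$, give site $i$ the color $\ell$ that maximizes $(BY_t+N_t)_{i\ell}$. This realizes (2). We use the same $N_t$ for both chains.

Let $M_t$ be the set of sites where at least one chain has a color other than $1$. By Lemma 13(c) and (d), outside an event of probability $CTe^{-cn}$ we have $|M_t|\le n/128$ for all $1\le t\le T$.

Call $(t+1,i)$ a *fault* if $(N_t)_{i\ell}-(N_t)_{i1}\ge\beta/4$ for some $\ell\ne1$. If $i$ has fewer than $d/4$ neighbors in $M_t$, then in both chains

$$(BY_t)_{i1}-(BY_t)_{i\ell}>\beta/2-\beta\lambda\ge\beta/4\qquad(\ell\ne1).$$

So every site of $M_{t+1}$ is a fault or has at least $d/4$ neighbors in $M_t$.

We next bound the probability of many faults. Fix $k$ sites at one time, and a color $\ell_i\ne1$ for each. The sum of the differences $(N_t)_{i\ell_i}-(N_t)_{i1}$ is a centered Gaussian of variance at most $2k\|B\|\le4k\beta$, plus $k$ independent logistic variables. The logistic moment generating function is at most $2$ at $1/16$. By Chernoff's bound, the sum reaches $k\beta/4$ with probability at most $(2e^{-\beta/128})^k$. Different times are independent. Hence any $k$ given space-time points are all faults with probability at most $p_0^k$, where $p_0=2qe^{-\beta/128}$.

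We may assume $2^{\lfloor T/2\rfloor}>nT$, since otherwise the claim is trivial for suitable $C,c$. Suppose that all $|M_t|\le n/128$ and that the chains disagree at $(T,i)$. Put $E_T=\{i\}$. For $1\le t<T$, let $E_t$ consist of the sites of $M_t$ that belong to $E_{t+1}$ or have a neighbor in it. A disagreement requires one at the same or a neighboring site at the previous time, so every $E_t$ is nonempty. By (13), $E_{t+1}$ contains at least $|E_{t+1}|-|E_t|/4$ faults.

Let $k_t=\sum_{j=t}^T|E_j|$. Since $k_1\le nT$, there is $t\le T/2$ with $k_t\le2k_{t+1}$. The set $\bigcup_{j>t}\{j\}\times E_j$ has size $k=k_{t+1}\ge T/2$ and contains at least $k-k_t/4\ge k/2$ faults. It contains $(T,i)$ and is connected in a space-time graph of maximum degree $2(d+1)$. There are at most $(2e(d+1))^k$ such sets of size $k$, each with $2^k$ subsets. A union bound over $i$, the set and its faults gives probability at most

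$$n\sum_{k\ge T/2}\big(4e(d+1)\sqrt{p_0}\big)^k\le2n\,2^{-T/2}$$

when $C_2$ is large. ∎

### 4.5 Proofs of Theorems 1 and 3 and Corollary 4

We first prove (3) in the three cases of Proposition 15. If $n$ is bounded by a constant, then so is $\|B\|$, and all transition probabilities are bounded below. Since also $t_{\rm mix}(1/4)\ge1$, both bounds hold. So let $n$ be large.

**Upper bound.** The kernel (2) commutes with color permutations. For $t\ge1$, the law $P_x^t$ is therefore obtained by running (2) for $t$ steps and applying one uniform permutation at the end. Let $\mathcal D(t)=\max_{x,x'}\|P_x^t-P_{x'}^t\|_{\rm TV}$.

Apply Proposition 14 for $T$ steps, relabel the colors so that $z_T\in O_1$, and apply Proposition 15 for $T$ more steps. The relabeling does not affect the symmetrized law, so

$$\mathcal D(2T)\le n^Ce^{-cT}\qquad(1\le T\le n).$$

In particular $\mathcal D(2n)\le e^{-cn/2}$. The function $\mathcal D$ is nonincreasing, submultiplicative, and bounds the distance to $\pi$ (Levin and Peres, 2017, Chapter 4). It follows that $\mathcal D(t)\le n^Ce^{-ct}$ for all $t$, which is the upper bound in (3).

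**Lower bound.** Under stationarity, Proposition 14 with $T=n$ shows that $z_t\in O$ with probability $1-o(1)$. On $O$, two coordinates of $\alpha$ differ by at least $c$.

Now let $Y_0$ be uniform, which amounts to setting $z_{-1}=0$. All laws are then color-symmetric, so the permutation step has no effect. The function $f=\alpha_k-\alpha_\ell$ has mean zero at all times and Lipschitz constant at most $\sqrt{2/(\beta n)}$. By Lemma 9 on the whole space, one step of the kernel multiplies Lipschitz constants by at most $\mathcal A$. Decomposing $f(z_t)$ into martingale differences, and using the variance bound of the same lemma, gives

$$\operatorname{Var}f(z_t)\le\frac2{\beta n}\sum_{j=0}^t\mathcal A^{2j+1}\le\frac{\beta^{C(t+1)}}n,$$

because $2\le\mathcal A\le\beta^C$. So $\mathbb P(z_t\in O)=o(1)$ whenever $t+1\le c\log n/\log\beta$.

Since $z_t$ is drawn from $Y_t$ by a fixed kernel, the law of $Y_t$ is then at distance $1-o(1)$ from $\pi$. By convexity the same holds for some deterministic start. Together with $t_{\rm mix}(1/4)\ge1$, this proves the lower bound.

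**Deduction of the theorems.** Case (ii) gives Theorem 1(b). Case (iii), with $\gamma=\max\{1,\|B-\beta\Pi\|\}$, gives Theorem 3.

For $\beta\ge\beta_0$, Theorem 1(a) follows from (b) if $\delta\le1$. For the remaining range, cover $[q+\eta,\beta_0]$ by finitely many intervals with centers $\beta'$ and radii $\delta(q,\beta')/2$, and let $\delta$ be at most the smallest radius. Under (a), some center satisfies $\|B-\beta'\Pi\|\le\delta(q,\beta')$, and case (i) applies.

For Corollary 4, note that $\|B-\beta\Pi\|\le2C_\star\beta/\sqrt d$. Let $C',c'$ be the constants of Theorem 3. If $\beta\le C'\log d$, this norm is at most $\delta$ for large $d$, and Theorem 1(a) applies. If $C'\log d\le\beta\le c\sqrt d\log d$, then $\beta/\log\beta\le2c\sqrt d$ for large $d$, and Theorem 3 applies when $c=c'/(4C_\star)$. In both cases $\beta\le d<n$. ∎

## 5 Proof of Theorem 5

Call a set of configurations a *trap* if it is invariant under color permutations and, from each of its points, the sampler leaves it in one step with probability $e^{-\Omega(n)}$. Two disjoint nonempty traps force $t_{\rm mix}(1/4)\ge e^{\Omega(n)}$.

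### 5.1 Proof of part (a)

Fix $\gamma'\in(2,\gamma)$ and a small $\varepsilon>0$, and let $k=\lfloor\varepsilon n\rfloor$. Let $B$ be block diagonal, with all entries $\beta/n$ in a block of size $n-k$ and all entries $\gamma'/k$ in a block of size $k$. For small $\varepsilon$,

$$\|B-\beta\Pi\|\le\gamma'+2\beta\sqrt\varepsilon\le\gamma,\qquad\vartheta_0:=\min\{\beta(1-\varepsilon),\gamma'\}>2.$$

Under (2), the blocks evolve as independent Curie–Weiss samplers with inverse temperatures $\vartheta\ge\vartheta_0$. Let $y$ be the difference of the two color proportions in a block. By Gaussian and Hoeffding tail bounds, its next value is within any fixed distance of $\tanh(\vartheta y/2)$ with probability $1-e^{-\Omega(n)}$.

Choose $y_0\in(0,1)$ with $\tanh(\vartheta_0y_0/2)>y_0$. The set where both blocks have $|y|\ge y_0$ with equal signs is a trap, and so is the corresponding set with opposite signs. ∎

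### 5.2 Proof of part (b)

Write $d=d_1+d_2$ with $\mu:=(d_1-d_2)/d\in[100/\sqrt d,101/\sqrt d]$. By Friedman's theorem, there are $d_j$-regular graphs on $n/2$ vertices whose adjacency matrices $A_j$ have norm at most $2\sqrt{d_j}$ on $\mathbf 1^\perp$. Set

$$A=\frac1d\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix}=\Pi+\mu vv'+\tilde A,\qquad v=\frac1{\sqrt n}\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$

Here $\tilde A$ annihilates $\mathbf 1$ and $v$, and $\|\tilde A\|\le3/\sqrt d=\lambda\le\mu/4$. So the spectral hypothesis holds.

Let $\sigma$ be either a constant coloring or the coloring that gives the two halves colors $1$ and $2$. For $Y$ encoding $\sigma$, we have $(AY)_{i\sigma_i}-(AY)_{i\ell}\ge\mu$ for all $i$ and $\ell\ne\sigma_i$.

Put $\varrho=\mu/32$, and now let $Y$ differ from $\sigma$ on a set $F$ with $|F|\le\varrho n$. Then $(A1_F)_i\le\mu/16+|(\tilde A1_F)_i|$. The number of sites with $(A1_F)_i>\mu/8$ is therefore at most

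$$(16/\mu)^2(9/d)|F|\le\varrho n/4.$$

At every other site, $(BY)_{i\sigma_i}-(BY)_{i\ell}\ge\beta(\mu-\mu/4-\lambda)\ge\beta\mu/2$. The entries in row $i$ of $SG$ are independent with variance $B_{ii}=\beta\lambda$. So such a site receives a color other than $\sigma_i$ with probability at most

$$qe^{-\beta\mu/2+\beta\lambda}\le qe^{-\beta\mu/4}\le\varrho/4,$$

provided $\beta\ge C\sqrt d\log d$.

The expected number of sites that differ from $\sigma$ after one step is thus at most $\varrho n/2$. Its conditional mean given $G$ is a $\sqrt{n\|B\|}$-Lipschitz function of $G$. By Gaussian concentration and Hoeffding's inequality, the number exceeds $\varrho n$ with probability $e^{-\Omega(n)}$. Hence the configurations within Hamming distance $\varrho n$ of a relabeling of $\sigma$ form a trap. The two choices of $\sigma$ give disjoint traps. ∎

## 6 Discussion

Logarithmic mixing of the modified AG sampler at low temperature does not require the color proportions to be Markovian. Ties are broken whenever the expansion in the tied directions dominates the sensitivity of the chain in all other directions. At large $\beta$ the former is at least $\beta e^{-C\gamma}$, which is why the method reaches $\gamma$ of order $\log\beta$.

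Several questions remain. The slow graphs of Theorem 5(b) have a planted bisection, and we have not shown that a uniformly random regular graph becomes slow at order $\sqrt d\log d$. We have shown that the constant $2$ is optimal only for $q=2$. The assumption $\beta\ge C\log d$ in Theorem 3 is needed only for the counting argument of Section 4.4, and it may be possible to replace it by $\beta\ge C$. Finally, the two bounds in (3) differ by a factor $\log\beta$ when $\beta$ grows, and we do not address cutoff.

## Appendix A. Missing proofs in Section 4

### A.1 Proof of Lemma 7

Let $R=S-\sqrt\beta\Pi$. We have

$$B\preceq\beta\Pi+\gamma I\preceq(\sqrt\beta\Pi+\sqrt\gamma I)^2,\qquad\beta\Pi\preceq B+\gamma I\preceq(S+\sqrt\gamma I)^2.$$

Also $R\Pi=(S+\sqrt\beta I)^{-1}(B-\beta\Pi)\Pi$. Since the square root is operator monotone, these relations give

$$\|R\|\le\sqrt\gamma,\qquad\|R\Pi\|=\|\Pi R\|\le\gamma/\sqrt\beta. \tag{14}$$

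Every row of $\sqrt\beta\Pi z$ equals $\beta\alpha(z)=\sqrt{\beta/n}\,s(z)$. For (a), take $h=Rz$. By (14),

$$|h|\le\frac\gamma{\sqrt\beta}\cdot3\sqrt{\beta n}+\sqrt\gamma\,(\sqrt\gamma+2\sqrt q)\sqrt n=\omega\sqrt n.$$

For (b), apply the triangle inequality for the seminorm $y\mapsto(\sum_iy_i'F_iy_i)^{1/2}$ to $S\zeta=\sqrt\beta\Pi\zeta+R\zeta$. ∎

### A.2 Proof of Lemma 8

We have

$$z^+-\Pi z^+=(I-\Pi)(RY+G),\qquad\alpha(z^+)=\bar Y+\alpha(RY)+\alpha(G).$$

Since $|Y|=\sqrt n$, (14) gives $|RY|\le\sqrt{\gamma n}$ and $|\alpha(RY)|\le\gamma/\beta$. So the step is good if $|G|\le2\sqrt{qn}$, $|\bar Y-\bar p|\le\xi$ and $|\alpha(G)|\le\xi$. Here $\alpha(G)\sim N(0,I/(\beta n))$. By Gaussian and Hoeffding tail bounds, each condition fails with probability at most $Ce^{-cn}$. ∎

### A.3 Proof of Lemma 9

Let $\hat f(Y)=\mathbb E[f(w^+)\mid Y]$. It suffices to prove

$$\operatorname{Var}_z\hat f(Y)\le\mathcal V_{\mathcal W}(z). \tag{15}$$

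Indeed, $\operatorname{Var}(f(w^+)\mid Y)\le1$ by the Gaussian Poincaré inequality, so (15) gives the first claim. The second follows from $\partial_\zeta\mathbb E_z\hat f=\operatorname{Cov}_z(\langle\zeta,SY\rangle,\hat f(Y))$, (4) and the Cauchy–Schwarz inequality.

For $j=(i,\ell)$, let $Y^j$ be $Y$ with row $i$ replaced by $e_\ell$, and put $\varpi_j=p_{i\ell}(z)/2$. The Efron–Stein inequality gives

$$\operatorname{Var}_z\hat f\le\mathbb E_z\sum_j\varpi_j\big(\hat f(Y^j)-\hat f(Y)\big)^2. \tag{16}$$

Fix $Y$. Let $y$ and $v_j$ be the projections on $\mathcal W$ of $SY$ and $S(Y^j-Y)$. Then $|v_j|^2\le2B_{ii}\le2(\gamma+\beta/n)$. With $G$ a standard Gaussian on $\mathcal W$, put

$$\psi=f(y+G)-\mathbb Ef(y+G),\qquad\chi_j=e^{\langle v_j,G\rangle-|v_j|^2/2}-1.$$

A Gaussian change of measure gives $\hat f(Y^j)-\hat f(Y)=\mathbb E[\psi\chi_j]$. Since $\mathbb E\psi^2\le1$, the sum in (16) is at most the operator norm of the Gram matrix of the functions $\sqrt{\varpi_j}\chi_j$. Its entries are

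$$\sqrt{\varpi_j\varpi_k}\big(e^{\langle v_j,v_k\rangle}-1\big)=\sum_{r\ge1}\frac1{r!}\,\mathsf M_{jk}\langle v_j,v_k\rangle^{r-1},\qquad\mathsf M_{jk}:=\sqrt{\varpi_j\varpi_k}\,\langle v_j,v_k\rangle.$$

Entrywise multiplication by a positive semidefinite matrix multiplies the operator norm by at most its largest diagonal entry (Schur's inequality; see Horn and Johnson, 1991, Section 5.5). So the Gram matrix has norm at most $e^{2(\gamma+\beta/n)}\|\mathsf M\|$. Finally,

$$\|\mathsf M\|=\sup_{\zeta\in\mathcal W,\,|\zeta|=1}\sum_j\varpi_j\langle\zeta,v_j\rangle^2=\sup_{\zeta\in\mathcal W,\,|\zeta|=1}\sum_i(S\zeta)_i'F_i(S\zeta)_i.$$

Taking expectations proves (15). ∎

### A.4 Proof of Lemma 10

The first bound follows from the identity

$$\mathrm{KL}(Q_z|Q_{\tilde z})=\Psi(\tilde z)-\Psi(z)-\langle\nabla\Psi(z),\tilde z-z\rangle.$$

For the second, assume $\mathrm{KL}(\nu|\nu_*)<\infty$. Let $(z,z_*)$ be an optimal coupling of $\nu$ and $\nu_*$ for the quadratic cost. Let $\nu_\theta$ be the law of $z^\theta=(1-\theta)z+\theta z_*$. The potential $|z|^2/2-\Psi(z)$ is $(1-\kappa)$-strongly convex on $O$, and the entropy $\int\nu_\theta\log\nu_\theta$ is convex in $\theta$ (McCann, 1997). Hence

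$$\mathrm{KL}(\nu_\theta|\nu_*)\le(1-\theta)\mathrm{KL}(\nu|\nu_*)-\frac{1-\kappa}2\theta(1-\theta)\,\mathbb E|z-z_*|^2.$$

Draw $Y\sim Q_z$ and compare the law of $(z^\theta,Y)$ with $\nu_*(d\tilde z)Q_{\tilde z}$. Data processing, the chain rule and convexity give

$$\mathrm{KL}(\nu Q|\nu_*Q)\le\mathrm{KL}(\nu_\theta|\nu_*)+\mathbb E\,\mathrm{KL}(Q_z|Q_{z^\theta})\le\mathrm{KL}(\nu_\theta|\nu_*)+\frac{\kappa\theta^2}2\,\mathbb E|z-z_*|^2.$$

With $\theta=1-\kappa$ the two transport terms cancel. ∎
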